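# Overhearing Beats 6 dB per Replica in 1-Bit Gradient Coding

Claude

*Autonomous unpublished manuscript*

*Abstract*—In 1-bit gradient coding, each training sample is stored on $D$ workers, and each worker that does not straggle broadcasts one bit per coordinate to its peers. We ask whether it helps that the peers hear one another. The rule of 6 dB per bit suggests that a replica can divide the mean squared error of the aggregated gradient by at most 4. We show that it divides the error by about 9.82 if the local datasets are nested and the workers speak in turn. With $b$ bits per coordinate and straggling probability $p$, the optimal high-dimensional error over nested datasets is of order $[p+(1-p)\phi]^D$, where $\phi<1$ solves $\phi e^{1-\phi}=4^{-b}$. Without overhearing, $\phi$ is replaced by $4^{-b}$. At low rates, overhearing therefore reduces the dependence of the required redundancy on $b$ from $1/b$ to $1/\sqrt b$. For $s$ arbitrary stragglers and large $D$, we also find the optimum over all data distributions: $m$ gradients can be summed as accurately as a single gradient can be sent.

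## I. INTRODUCTION

In distributed learning (DL), workers compute gradients on local data and exchange messages to form their sum. Some workers, called stragglers, may fail to respond. Gradient coding (GC) protects the sum by storing each sample on several workers, so that it can be recovered exactly [1] or approximately [2].

Work on the communication cost of GC follows two lines. The first shortens real-valued messages by linear coding. In [3], redundancy $D$ tolerates $s$ stragglers and shortens the messages by the factor $D-s$, and approximate codes of this kind are studied in [4]. The second compresses the coded messages. Li and Skoglund [5] combine a pair-wise balanced data distribution with random 1-bit quantization, and the redundancy enters their variance bound through a term proportional to $1/D$. Later work considers biased compression with error feedback [6], joint design of the code and the bit allocation [7], and binary codes that are stable under compression [8].

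In these methods, a worker forms its message without using the other messages of the same iteration. Yet in the system of [5], the workers broadcast to one another, so listening costs no bits. At first sight it also brings nothing. A sample is seen by $D$ workers with one bit per coordinate each, and $D$ bits reduce a squared error by the factor $4^{-D}$.

This paper shows that $4^{-D}$ is not the limit. A worker that holds the data of many others can predict their quantization errors. Instead of describing the total error afterwards, it can speak first and select codebooks under which those errors nearly cancel. Our contributions are as follows:

1) We give an unbiased method, nested GC with overhearing, in which a 1-bit replica is worth 9.92 dB in the absence of stragglers (Theorem 1).

2) Under random stragglers, we determine the optimal error over nested data distributions, with and without overhearing, up to factors independent of $D$ (Theorem 2). We also show that the pair-wise balanced distribution cannot attain the improved exponent (Theorem 3).

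3) Under $s$ arbitrary stragglers, we determine the optimal error over all data distributions and protocols up to a factor that tends to one for large $D$ (Theorem 4).

Several ingredients come from earlier work:

1) Selection of codewords: A helper that makes independent codewords dependent is the cooperation facilitator of [9], which builds on Marton's coding [10] and gives a square-root capacity gain on the Gaussian multiple access channel. We apply this idea to quantization errors and compound the gain along a tree, using rejection sampling as in [11].

2) Related models: Quantization errors are correlated through data-independent randomness in [12]. Overhearing is used in [13] to avoid sending gradients that resemble earlier ones. Cut-set bounds for interactive averaging without replicated data appear in [14].

3) Analysis: Our converse uses the sharp Young inequality [15], [16], as do proofs of entropy power inequalities [17], [18]. We combine it with an interpolation step that accounts for overlapping data and interaction.

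Section II states the model and Section III the method. Section IV contains the theorems, Section V evaluates them numerically, and Section VI concludes.

## II. PROBLEM MODEL

There are $m$ training samples and $n$ workers. A sample may also stand for a block of data. In a given iteration, sample $i$ has gradient $\mathbf g_i\in\mathbb R^w$ with $\|\mathbf g_i\|^2\le C$, and the workers must estimate $\mathbf g=\sum_i\mathbf g_i$. As in [5], there are two stages.

1) In the **data distribution stage**, worker $j$ receives the samples in a fixed set $\mathcal S_j$. Sample $i$ is stored on $d_i$ workers. The average redundancy is $\bar d=\frac1m\sum_i d_i$ and the load is $\ell=\max_j|\mathcal S_j|$. The distribution $\mathcal S$ is *nested* if any two of its sets are disjoint or one contains the other. Fractional repetition [1] is an example.

2) In the **learning stage**, each worker straggles for a whole iteration with probability $p\in[0,1)$, independently of everything else. Put $q=1-p$. The set $\mathcal A$ of non-stragglers is known to all, since a one-bit roll call reveals it. The workers share randomness, and each non-straggler broadcasts at most $bw$ bits. The 1-bit case is $b=1$.

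Formally, once $\mathcal A$ and the shared randomness are fixed, a *protocol* is a binary tree. Each internal node is owned by a worker in $\mathcal A$, which chooses the next bit as a function of its own gradients. On every path, each worker owns at most $bw$ nodes. The leaf reached is the transcript, and it determines the estimate $\hat{\mathbf g}$. A protocol is *simultaneous* if no worker's message depends on the other messages. It may still depend on $\mathcal A$.

The normalized error of a data distribution is
$$
\mathcal E(\mathcal S)=\limsup_{w\to\infty}\ \inf_{\text{protocols}}\ \sup_{\mathbf g_1,\dots,\mathbf g_m}\frac{\mathbb E\|\hat{\mathbf g}-\mathbf g\|^2}{mC}. \tag{1}
$$
Let $\mathcal E^*(D)$ be its infimum over all $m$, $n$ and nested distributions with $\bar d\le D$. Define $\mathcal E^*_{\rm sim}(D)$ in the same way for simultaneous protocols.

Put $\chi(x)=x-1-\ln x$, and let $\phi=\phi(b)\in(0,1)$ solve $\chi(\phi)=2b\ln2$. Equivalently, $\phi e^{1-\phi}=4^{-b}$, so
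$$
4^{-b}/e<\phi(b)<4^{-b}. \tag{2}
$$
The two decay factors to be compared are
$$
\theta=p+q\phi,\qquad \theta_0=p+q4^{-b}.
$$
We write $\mathcal N_V$ for the centered Gaussian density on $\mathbb R^w$ with covariance $(V/w)\mathbf I$, and $\omega_w$ for the volume of the unit ball.

## III. THE PROPOSED METHOD

Fix $\psi\in(\phi,1)$ and put $\chi_0=\chi(\psi)<2b\ln 2$. Choose $\eta\in(0,1)$ so small that
$$
R:=\tfrac12\chi_0+\eta(2+\sqrt{\chi_0})<b\ln2,
$$
and set
$$
B=\frac{4(4+\sqrt{\chi_0})^2}{\eta^2},\quad \Lambda=e^{Rw},\quad J=\lceil w\Lambda\rceil,\quad \pi_w=1-(1-1/\Lambda)^J .
$$
Finally, choose an integer $k$ with $\sqrt k\ge 6(1+B)/(q\psi)$.

In the **data distribution stage**, the $m=k^{D-1}$ samples are placed at the leaves of a complete $k$-ary tree with $D$ levels and root $o$. Each node $v$, including each leaf, is a worker that stores the samples in its subtree. Thus $d_i=D$ for all $i$, and $n<2m$.

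In the **learning stage**, let $I_v$ indicate that $v\in\mathcal A$. Sums and maxima over $c$ range over the children of $v$, and are zero at a leaf. Define
$$
\mathbf G_v=\begin{cases}I_v\,\mathbf g_i/q,& v\text{ is the leaf of sample }i,\\[2pt] I_v\sum_{i\in\mathcal S_v}\mathbf g_i+(1-I_v)\sum_c\mathbf G_c,&\text{otherwise.}\end{cases}
$$
This is the vector that the subtree of $v$ tries to convey. A non-straggler $v$ must supply the part $\mathbf f_v=\mathbf G_v-\sum_c\mathbf G_c$. Let $F_v$ be the smallest multiple of $C/w$ that exceeds $\|\mathbf f_v\|^2$.

Error powers $Y_v$ are defined from the leaves upward. For a straggler, $Y_v=\sum_cY_c$. For a non-straggler,
$$
P_v=\sum_cY_c+B\max_cY_c,\qquad N_v=P_v+\frac{F_v}{\chi_0},\qquad Y_v=\psi P_v+\frac{F_v}{\chi_0}, \tag{3}
$$
and $\sigma_v^2=N_v-\sum_cY_c>0$. Its *target density* $t_v$ is $\mathcal N_{Y_v}$ conditioned on the symmetric set
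$$
\mathcal T_v=\Big\{\mathbf e:\ \big|\|\mathbf e\|-\sqrt{Y_v}\big|\le\eta\sqrt{Y_v},\ \ |\langle\mathbf e,\mathbf f_v\rangle|\le\eta\sqrt{Y_vF_v}\Big\}. \tag{4}
$$

Let $\mathcal U_v$ consist of the non-stragglers strictly below $v$ that have no other non-straggler between themselves and $v$. Then $\sum_{u\in\mathcal U_v}\mathbf G_u=\sum_c\mathbf G_c$ and $\sum_{u\in\mathcal U_v}Y_u=\sum_cY_c$.

Codebooks and encoders are also defined recursively. A *codebook* for $v\in\mathcal A$ is a list of $J$ independent candidates. A candidate consists of a vector $\boldsymbol\xi\sim\mathcal N_1$, a uniform number in $[0,1]$, and one codebook for each $u\in\mathcal U_v$, all independent.

To examine a candidate, $v$ runs the encoder of every $u\in\mathcal U_v$ on the codebook that the candidate provides. It can do so because it holds their data. The candidate is *valid* if all these encoders succeed. If their outputs are $\hat{\mathbf G}_u$, its output and error are
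$$
\hat{\mathbf G}_v=\sigma_v\boldsymbol\xi+\sum_{u\in\mathcal U_v}\hat{\mathbf G}_u,\qquad \mathbf e_v=\hat{\mathbf G}_v-\mathbf G_v=\sigma_v\boldsymbol\xi+\sum_{u\in\mathcal U_v}\mathbf e_u-\mathbf f_v. \tag{5}
$$
Let $a_v$ be the sub-probability density of $\mathbf e_v$ on the event that the candidate is valid. Using the uniform number, $v$ accepts a valid candidate with probability $t_v(\mathbf e_v)/(\Lambda a_v(\mathbf e_v))$. The encoder returns the first accepted candidate, and fails if there is none.

After the roll call, the workers speak from the top level downward. Non-stragglers with no non-straggler above them are called *top workers*. They use independent codebooks drawn from the shared randomness. Each worker broadcasts $F_v$ and the index of its candidate, which tells the workers in $\mathcal U_v$ which codebooks to use. Since accepted candidates are valid, only a top worker can fail. It then announces failure and its subtree stays silent.

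Every worker computes
$$
\hat{\mathbf g}=\frac1{\pi_w}\sum_v\sigma_v\boldsymbol\xi_v,
$$
where the sum is over the announced candidates. It then updates the parameter vector by $\boldsymbol\beta\leftarrow\boldsymbol\beta-\gamma\hat{\mathbf g}$.

## IV. THEORETICAL ANALYSIS

All limits in $w$ are taken with the other parameters fixed. They are uniform in the gradients and in $\mathcal A$.

### A. Performance of the proposed method

We begin with three lemmas. The first is standard.

*Lemma 1:* Suppose that each of $\lceil w\Lambda\rceil$ independent candidates is valid with error sub-density $a$, and that a probability density $t$ satisfies $t\le\Lambda a$. Accept a valid candidate with probability $t(\mathbf e)/(\Lambda a(\mathbf e))$. Then some candidate is accepted with probability $1-(1-1/\Lambda)^{\lceil w\Lambda\rceil}\ge1-e^{-w}$. Given this event, the first accepted error has density $t$.

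*Proof:* Each candidate is accepted with error sub-density $t/\Lambda$. ∎

*Lemma 2:* For large $w$, every non-straggler satisfies $t_v\le\Lambda a_v$. Hence its encoder succeeds on a random codebook with probability $\pi_w$, and then $\mathbf e_v$ has density $t_v$. Moreover, $\int\|\mathbf e\|^2t_v(\mathbf e)\,d\mathbf e\le(1+o(1))Y_v$.

*Proof:* See Appendix A. ∎

*Lemma 3:* We have $\mathbb E\,\mathbf G_o=\mathbf g$ and $\mathbb E\big[Y_o+\|\mathbf G_o-\mathbf g\|^2\big]\le\Sigma+o(1)$, where
$$
\Sigma=mC\,\frac{p+\psi}{q\psi\chi_0}\Big(p+q\psi+\frac{3B}{\sqrt k}\Big)^{D-1}. \tag{6}
$$

*Proof:* See Appendix B. ∎

*Theorem 1 (Performance of Nested GC with Overhearing):* For large $w$, each worker sends at most $bw$ bits, including the roll call. For all admissible gradients,
$$
\mathbb E\,\hat{\mathbf g}=\mathbf g,\qquad \mathbb E\|\hat{\mathbf g}-\mathbf g\|^2\le\Sigma+o(1).
$$

*Proof:* Since $\|\mathbf f_v\|$ is bounded independently of $w$, a worker sends $Rw/\ln2+O(\log w)\le bw$ bits.

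Fix $\mathcal A$. By (5), $\hat{\mathbf g}$ is the sum, over the top workers, of the independent vectors $\pi_w^{-1}\mathbf 1\{v\text{ succeeds}\}(\mathbf G_v+\mathbf e_v)$. By Lemma 2 and the symmetry of $t_v$, each has mean $\mathbf G_v$ and total variance at most
$$
\pi_w^{-1}(1+o(1))Y_v+(\pi_w^{-1}-1)\|\mathbf G_v\|^2=Y_v+o(1).
$$
Over the top workers, the $\mathbf G_v$ sum to $\mathbf G_o$ and the $Y_v$ sum to $Y_o$. Averaging over $\mathcal A$ and applying Lemma 3 proves the claim. ∎

In particular, any decay factor larger than $\theta$ is attained with a branching number $k$ that does not depend on $D$.

Theorem 1 can be inserted into the usual descent argument. Suppose the loss $\hat L$ has a $2S$-Lipschitz gradient and minimum $L^*$, and let $\gamma\le1/(2S)$. With fresh randomness in each iteration, step $t$ lowers $\mathbb E\hat L$ by at least $\frac\gamma2\mathbb E\|\nabla\hat L(\boldsymbol\beta_t)\|^2-\gamma^2S(\Sigma+o(1))$. Summing gives
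$$
\frac1T\sum_{t<T}\mathbb E\|\nabla\hat L(\boldsymbol\beta_t)\|^2\le\frac{2(\hat L(\boldsymbol\beta_0)-L^*)}{\gamma T}+2\gamma S(\Sigma+o(1)).
$$
In the analysis of [5], the role of $\Sigma$ is played by $mC\frac{w-q}{q}\big(\frac{m-1}n+\frac1D\big)$.

### B. Optimality among nested data distributions

For $\alpha\in(0,1)$, let $[f]_\alpha$ denote the norm of $f$ in $L^{1/(1-\alpha)}(\mathbb R^w)$. A Gaussian integral gives
$$
\Gamma_\alpha(V):=[\mathcal N_V]_\alpha=\exp\Big\{-\frac{w\alpha}2\Big[\ln\frac{2\pi V}w+\kappa(\alpha)\Big]\Big\}, \tag{7}
$$
where $\kappa(\alpha)=-\frac{1-\alpha}\alpha\ln(1-\alpha)$. Note that $\kappa\le1$ and $\kappa(0^+)=1$. We use the sharp Young inequality, with its constant expressed through the Gaussian extremizers.

*Lemma 4 ([15], [16]):* Let $V_1,V_2>0$, $V=V_1+V_2$ and $\alpha_r=\alpha V_r/V$. Then
$$
\frac{[f_1*f_2]_\alpha}{\Gamma_\alpha(V)}\le\frac{[f_1]_{\alpha_1}}{\Gamma_{\alpha_1}(V_1)}\cdot\frac{[f_2]_{\alpha_2}}{\Gamma_{\alpha_2}(V_2)}.
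$$

*Lemma 5:* Fix $\mathcal A$ and a nested distribution, and allow worker $j$ to send $b_jw$ bits, where $b_j>0$. Let the $\mathbf g_i$ be independent and uniform on the ball of radius $\sqrt C$. Every protocol satisfies
$$
\mathbb E\|\hat{\mathbf g}-\mathbf g\|^2\ge c_wC\sum_{i=1}^m\ \prod_{j\in\mathcal A:\ i\in\mathcal S_j}\phi(b_j), \tag{8}
$$
where $c_w=w\omega_w^{2/w}/(2\pi e)\to1$. For simultaneous protocols, (8) holds with $4^{-b_j}$ in place of $\phi(b_j)$.

*Proof:* See Appendix C. ∎

*Theorem 2 (Optimal Error with and without Overhearing):* For every $b>0$, $p\in[0,1)$ and integer $D\ge1$,
$$
\theta^D\le\mathcal E^*(D)\le\frac{p+\phi}{2q\phi\, b\ln2}\,\theta^{D-1},
$$
$$
\theta_0^D\le\mathcal E^*_{\rm sim}(D)\le\frac{\theta_0^D}{q^2(1-2^{-b})^2}.
$$

*Proof:* Let $K_i$ be the number of non-stragglers holding sample $i$. Then $\mathbb E\phi^{K_i}=\theta^{d_i}$ and $\mathbb E4^{-bK_i}=\theta_0^{d_i}$. Lemma 5 and Jensen's inequality give both lower bounds. The first upper bound follows from Theorem 1 by letting $k\to\infty$ and then $\psi\downarrow\phi$.

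For the second, give each sample its own $D$ workers. If $K_i\ge1$, its non-stragglers each send a part of the index of the leaf code in Appendix D, with $\nu=1$. This needs no overhearing. Divide the output by the success probability and by $1-p^D$, and output zero upon failure or if $K_i=0$. The resulting estimates of the $\mathbf g_i$ are independent and unbiased. In the limit, each has variance at most
$$
C\Big[\frac{p^D}{1-p^D}+\frac{\theta_0^D-p^D}{(1-p^D)^2(1-2^{-b})^2}\Big]\le\frac{C\theta_0^D}{q^2(1-2^{-b})^2}.\qquad∎
$$

Since $\theta<\theta_0$, the advantage of overhearing grows exponentially in $D$. It is most pronounced at low rates. As $b\to0$ with $p$ fixed,
$$
\ln(1/\theta)\sim2q\sqrt{b\ln2},\qquad \ln(1/\theta_0)\sim2qb\ln2 .
$$
Hence, among nested distributions, the least redundancy that attains an error $\varepsilon\le b$ is $\Theta(b^{-1/2}\ln(1/\varepsilon))$ with overhearing and $\Theta(b^{-1}\ln(1/\varepsilon))$ without it.

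### C. Arbitrary data distributions

The proposed method has a load that is exponential in $D$. This is unavoidable for any method that improves on $\theta_0$.

*Theorem 3 (Necessity of a Large Load):* Every distribution with load $\ell\ge 1$ and $d_i\le D$ for all $i$ satisfies
$$
\mathcal E(\mathcal S)\ge\frac{\theta_0^D}{eD\ell}.
$$
Suppose further that $d_i=D$ and any two samples share exactly $D^2/n$ workers, as in the homogeneous pair-wise balanced scheme of [5]. Then $\mathcal E(\mathcal S)\ge\theta_0^D/(eD^3)$.

*Proof:* Greedily select at least $m/(D\ell)$ samples, no two of which share a worker, and set the other gradients to zero. Merge the $K_i$ non-stragglers holding a selected sample into one worker of rate $K_ib$. The resulting system is nested. By (8) and (2), each selected sample contributes at least $c_wC4^{-bK_i}/e$. Averaging over $\mathcal A$ proves the first claim.

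For the second claim, if $D=n$, merge all non-stragglers into one worker to get $\mathcal E(\mathcal S)\ge\theta_0^D/e$. If $m=1$, then $\ell=1$. Otherwise, take the incidence vectors of the samples in $\mathbb R^n$ and subtract $(D/n)\mathbf 1$ from each. These vectors are nonzero and pairwise orthogonal, so $m\le n$. Also $n\le D^2$, because $D^2/n$ is a positive integer. Thus $\ell\le D^2$. ∎

Finally, consider arbitrary stragglers, as in [1], [3]. Let $\mathcal M(m,D,s)$ be the infimum, over all distributions of $m$ samples with $\bar d\le D$, of the error in (1) with two changes. The supremum also ranges over all sets of at most $s$ stragglers, and the error is not divided by $mC$.

*Theorem 4 (Optimal Error over All Data Distributions):* Let $H=\lceil\log_2m\rceil+1$ and $\nu=\lfloor D/H\rfloor-s$. If $b\nu\ge1$, then
$$
1\le\frac{\mathcal M(m,D,s)}{C\,4^{-b(D-s)}}\le\frac1{(1-2^{-b\nu})^2\,(1-4^{-b\nu})^{H-1}}. \tag{9}
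$$

*Proof:* See Appendix D. ∎

The right side tends to one when $b\nu-\frac12\log_2H\to\infty$. For $b=1$ and $m\to\infty$, it suffices that $D\ge H(s+\lceil\log_2H\rceil)$. The error of the whole sum is then asymptotic to $C4^{-b(D-s)}$, which is the error of sending just one gradient through $D-s$ workers.

## V. NUMERICAL RESULTS

The following values are evaluations of the formulas above. The table lists the error reduction per replica in Theorem 2, that is, $-10\log_{10}\theta_0$ and $-10\log_{10}\theta$.

| $b$ | $\phi(b)$ | Simultaneous, $p=0$ | Overhearing, $p=0$ | Simultaneous, $p=0.1$ | Overhearing, $p=0.1$ |
|---|---|---|---|---|---|
| 1 | 0.1018 | 6.02 dB | 9.92 dB | 4.88 dB | 7.17 dB |
| 0.1 | 0.5615 | 0.60 dB | 2.51 dB | 0.54 dB | 2.18 dB |
| 0.01 | 0.8426 | 0.06 dB | 0.74 dB | 0.05 dB | 0.66 dB |

Approaching these values through (6) requires a very large $k$, but Theorem 4 already gives a gain in small systems. Take $b=1$, $s=0$, $m=16$ and $D=15$, for which the construction uses 93 workers. Its limiting error is at most $1.40\,C4^{-15}$. No scheme goes below $C4^{-15}$, and by Lemma 5 no simultaneous scheme on a nested distribution goes below $16\,C4^{-15}$.

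## VI. CONCLUSIONS

Peer-to-peer broadcasting changes the value of redundancy in quantized GC. On nested datasets, overhearing improves the optimal error factor per replica from $p+q4^{-b}$ to $p+q\phi(b)$. With $s$ stragglers and enough redundancy, it removes the accumulation of error over the samples, which is optimal among all schemes.

These results are information-theoretic. The codes need large $w$, shared randomness, a roll call, unequal loads and a search that is exponential in $w$. We have not determined whether a non-nested distribution with exponential load can improve the exponents in Theorem 2.

## APPENDIX A

Let $\mathbf Z_u\sim\mathcal N_{Y_u}$. By Chebyshev's inequality, $\mathbf Z_u$ satisfies the two conditions in (4) for $\mathcal T_u$, with $\eta/2$ in place of $\eta$, except with probability at most $12/(\eta^2w)$. This gives the second-moment claim. For large $w$, it also gives
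$$
\mathcal N_{Y_u}\mathbf 1_{\mathcal T_u}\le t_u\le2\,\mathcal N_{Y_u}\mathbf 1_{\mathcal T_u}. \tag{10}
$$

We prove $t_v\le\Lambda a_v$ by induction from the leaves. We drop the subscript $v$ from $N,Y,F,\mathbf f$ and $\mathcal U$. Fix $\mathbf e\in\mathcal T_v$ and put $\mathbf y=\mathbf e+\mathbf f$. Take independent vectors $\mathbf Z_u\sim\mathcal N_{Y_u}$ for $u\in\mathcal U$, and let $\mathbf Z=\sigma_v\boldsymbol\xi+\sum_u\mathbf Z_u\sim\mathcal N_N$. Since $|\mathcal U|\le m$, the induction hypothesis, (5) and (10) give
$$
a_v(\mathbf e)\ge\pi_w^m\,\mathcal N_N(\mathbf y)\,\Pr\{\mathbf Z_u\in\mathcal T_u\ \text{for all }u\in\mathcal U\mid\mathbf Z=\mathbf y\}. \tag{11}
$$

Put $\lambda_u=Y_u/N$. Since $Y_u\le\max_cY_c$, we have $\lambda_u\le1/B$. The conditional law of $(\mathbf Z_u)_u$ in (11) is the unconditional law of $(\mathbf Z_u+\lambda_u(\mathbf y-\mathbf Z))_u$.

From $Y\le N$ and $F\le\chi_0N$ we get $\|\mathbf y\|\le(2+\sqrt{\chi_0})\sqrt N$. With probability tending to one, $\|\mathbf Z\|\le2\sqrt N$, and then
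$$
\|\lambda_u(\mathbf y-\mathbf Z)\|\le(4+\sqrt{\chi_0})\sqrt{\lambda_uY_u}\le\frac\eta2\sqrt{Y_u}.
$$
A shift of this size takes any vector satisfying (4) with $\eta/2$ into $\mathcal T_u$. So the probability in (11) tends to one uniformly in $\mathbf e$, as does $\pi_w^m$. For large $w$, we obtain $a_v(\mathbf e)\ge\frac12\mathcal N_N(\mathbf y)$.

Next, put $x=Y/N\le 1$. Since $\mathbf e\in\mathcal T_v$,
$$
\begin{aligned}
\frac2w\ln\frac{\mathcal N_Y(\mathbf e)}{\mathcal N_N(\mathbf y)}
&=-\ln x-(1-x)\frac{\|\mathbf e\|^2}Y+\frac{2\langle\mathbf e,\mathbf f\rangle+\|\mathbf f\|^2}N\\
&\le\chi(x)+\frac FN+2\eta(1+\sqrt{\chi_0}).
\end{aligned}
$$
Let $\tau=F/(\chi_0N)\in(0,1]$. By (3), $x=(1-\tau)\psi+\tau$. The function $\chi$ is convex with $\chi(1)=0$, so
$$
\chi(x)+F/N\le(1-\tau)\chi_0+\tau\chi_0=\chi_0 .
$$
Together with (10), this yields $t_v(\mathbf e)/a_v(\mathbf e)\le4e^{-\eta w}\Lambda\le\Lambda$ for large $w$. Lemma 1 completes the induction.

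## APPENDIX B

Replacing every $F_v$ by $\|\mathbf f_v\|^2$ changes $Y_o$ by $O(1/w)$, because the recursion (3) is Lipschitz. We make this replacement.

Let $\boldsymbol\Delta_v=\mathbf G_v-\sum_{i\in\mathcal S_v}\mathbf g_i$. At a leaf, $\boldsymbol\Delta_v=(I_v/q-1)\mathbf g_i$. At any other node, $\boldsymbol\Delta_v=(1-I_v)\sum_c\boldsymbol\Delta_c$, and $\mathbf f_v=-\sum_c\boldsymbol\Delta_c$ if $I_v=1$. By induction, $\mathbb E\boldsymbol\Delta_v=\mathbf 0$.

Put $A=1/(\psi\chi_0)$. Then $A\ge1$, since $\psi\chi(\psi)\le-\psi\ln\psi\le1$. It suffices to bound the mean of
$$
W_v=Y_v+A\|\boldsymbol\Delta_v\|^2
$$
at the root. At an internal node, define
$$
X_v=\sum_cY_c+A\Big\|\sum_c\boldsymbol\Delta_c\Big\|^2=\sum_cW_c+A\sum_{c\ne c'}\langle\boldsymbol\Delta_c,\boldsymbol\Delta_{c'}\rangle. \tag{12}
$$
The definition of $Y_v$ then reads
$$
W_v=(1-I_v)X_v+I_v\,\psi\big(X_v+B\max_cY_c\big). \tag{13}
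$$

Number the levels from the leaves, and set
$$
Q=\frac3{q\psi},\qquad\mu_1=\frac{C(p+\psi)}{q\psi\chi_0},\qquad\mu_{l+1}=k\mu_l\Big(p+q\psi+\frac{3B}{\sqrt k}\Big).
$$
We claim that at level $l$,
$$
\mathbb EW_v\le\mu_l,\qquad(\mathbb EW_v^2)^{1/2}\le Q\mu_l .
$$
At a leaf, $\mathbb EW_v\le C/(q\chi_0)+ACp/q=\mu_1$ and $W_v\le2AC/q^2\le Q\mu_1$.

Now let $v$ be at level $l+1$. Its children's subtrees are independent of each other and of $I_v$. The last term in (12) therefore has mean zero and second moment
$$
2A^2\sum_{c\ne c'}\mathbb E\langle\boldsymbol\Delta_c,\boldsymbol\Delta_{c'}\rangle^2\le2(k\mu_l)^2 .
$$
Moreover,
$$
\mathbb E\Big(\sum_cW_c\Big)^2\le(k\mu_l)^2+kQ^2\mu_l^2,\qquad \mathbb E\max_cY_c^2\le kQ^2\mu_l^2 .
$$
Substituting in (13) gives
$$
\mathbb EW_v\le(p+q\psi)k\mu_l+q\psi B\sqrt k\,Q\mu_l=\mu_{l+1}.
$$
Since $\sqrt k\ge2(1+B)Q$, it also gives
$$
(\mathbb EW_v^2)^{1/2}\le(1+\sqrt2)k\mu_l+(1+B)\sqrt k\,Q\mu_l\le3k\mu_l\le Q\mu_{l+1}.
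$$
This proves the claim. Lemma 3 follows because $\mu_D=\Sigma$.

## APPENDIX C

Fix the shared randomness. Discard the stragglers, and also the workers without data, whose bits are determined by the earlier bits. For a leaf $M$ of the protocol, let $\rho_M$ be the sub-probability density of $\mathbf g$ on the event that $M$ is reached. Let $V$ be the right side of (8). We first show that every protocol satisfies
$$
\sum_M[\rho_M]_\alpha\le\Gamma_\alpha(V)\qquad\text{for all }\alpha\in(0,1). \tag{14}
$$
We use induction on the number of samples plus the number of workers.

*Case 1: There is one sample and no worker.* The ball has volume $(2\pi e\,c_wC/w)^{w/2}$, and the left side of (14) is this volume to the power $-\alpha$. So (14) follows from (7) and $\kappa\le1$.

*Case 2: Some worker $j$ holds all samples.* Write $\phi=\phi(b_j)$ and $V=\phi V'$. For each string $z$ of $\lfloor b_jw\rfloor$ bits, form a protocol without $j$ by reading its successive bits from $z$. Every original leaf $M$ is a leaf of at least one of these protocols. There its sub-density is at least $\rho_M$, because the conditions imposed by $j$ have been dropped. By induction, for every $\beta\in(0,1)$,
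$$
\sum_M[\rho_M]_\beta\le2^{b_jw}\,\Gamma_\beta(V').
$$

For $\alpha\le\beta$, interpolation of norms gives $[\rho]_\alpha\le\|\rho\|_1^{1-\alpha/\beta}[\rho]_\beta^{\alpha/\beta}$. We have $\sum_M\|\rho_M\|_1=1$ and $2b_j\ln2=\chi(\phi)$. Hölder's inequality thus yields
$$
\sum_M[\rho_M]_\alpha\le\big(2^{b_jw}\Gamma_\beta(V')\big)^{\alpha/\beta}
=\exp\Big\{-\frac{w\alpha}2\Big[\ln\frac{2\pi V'}w+\kappa(\beta)-\frac{\chi(\phi)}\beta\Big]\Big\}. \tag{15}
$$

Choose $\beta=\max\{\alpha,1-\phi\}$, and use the identity
$$
\kappa(1-\phi)-\frac{\chi(\phi)}{1-\phi}=1+\ln\phi .
$$
If $\alpha\le1-\phi$, then $\kappa(\beta)-\chi(\phi)/\beta=1+\ln\phi\ge\kappa(\alpha)+\ln\phi$. If $\alpha>1-\phi$, then
$$
\kappa(\beta)-\frac{\chi(\phi)}\beta\ge\kappa(\alpha)+1+\ln\phi-\kappa(1-\phi)\ge\kappa(\alpha)+\ln\phi .
$$
In both cases, (15) is at most $\Gamma_\alpha(\phi V')$.

*Case 3: There are at least two samples, and no worker holds them all.* Take a maximal set $\mathcal S_j$, or a single sample if there is no worker, together with its complement. By nestedness, this splits the samples and the workers into two groups with no data in common. Correspondingly, $V=V_1+V_2$.

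The event of reaching $M$ is the intersection of two independent events, one for each group. Hence $\rho_M=\rho_M^1*\rho_M^2$, where $\rho^r_M$ is the sub-density of the sum of group $r$ on its own event. By Lemma 4, it suffices to prove
$$
\sum_M[\rho^1_M]_{\alpha_1}[\rho^2_M]_{\alpha_2}\le\Gamma_{\alpha_1}(V_1)\,\Gamma_{\alpha_2}(V_2). \tag{16}
$$

Define $U_r$ on the protocol tree as follows. At a leaf, $U_r=[\rho_M^r]_{\alpha_r}$. At a node owned by group $r$, it is the sum of the values at the two children. At any other node, it is their maximum.

At every internal node, $U_1U_2$ is at least the sum of its values at the two children. So the left side of (16) is at most $U_1U_2$ at the root. Now fix a maximizing bit at every node not owned by group $r$. This leaves a protocol for group $r$ alone, and $U_r$ at the root is its sum in (14) with exponent $\alpha_r$. By induction, this sum is at most $\Gamma_{\alpha_r}(V_r)$. This proves (16), and hence (14).

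Let $h$ denote differential entropy. For a probability density $f$, Jensen's inequality gives $\ln[f]_\alpha\ge-\alpha h(f)$. A second application gives
$$
\ln\sum_M[\rho_M]_\alpha\ge-\alpha\,h(\mathbf g\mid M).
$$
Combining this with (14) and letting $\alpha\to0$, we get
$$
h(\mathbf g\mid M)\ge\frac w2\ln\frac{2\pi eV}w. \tag{17}
$$
A Gaussian maximizes entropy for a given second moment, so (17) implies (8).

For simultaneous protocols, define $V$ with $4^{-b_j}$ and prove (17) directly by the same induction. Case 1 holds with equality. In Case 2, deleting the message of $j$ leaves the other messages unchanged and raises the conditional entropy by at most $b_jw\ln2$.

In Case 3, let $\mathbf g^r$ and $M^r$ be the sum and the messages of group $r$. The two pairs are independent. With $\lambda_r=V_r/V$, the entropy power inequality in the form of [17], applied conditionally on the messages, states that
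$$
h(\mathbf g\mid M)\ge\sum_{r=1}^2\lambda_r\Big[h(\mathbf g^r\mid M^r)-\frac w2\ln\lambda_r\Big].
$$
Inserting the induction hypothesis gives (17).

## APPENDIX D

*Lower bound.* Some sample has $d_i\le D$. Let $\min\{s,d_i\}$ of its holders straggle, draw $\mathbf g_i$ uniformly from the ball, and set the other gradients to zero. Given the shared randomness, at most $2^{b(D-s)w}$ transcripts can occur. Hence (17) holds with $V=c_wC4^{-b(D-s)}$, which proves the lower bound.

*Construction.* Pad the gradients with zeros to a total of $2^{H-1}$, and place them at the leaves of a binary tree with $H$ levels. Write $D=D_1+\dots+D_H$ with $D_l\ge\lfloor D/H\rfloor$. Give each node at level $l$ a group of $D_l$ workers, each storing the samples in its subtree. Node $v$ retains $K_v\ge\nu$ non-stragglers. They compute the same index and divide its bits among themselves.

Fix $b'<b$ close to $b$, and put $x_v=2^{-b'K_v}$ and $x=2^{-b'\nu}\ge x_v$. We use the recursive codebooks and the speaking order of Section III, with different candidates and targets. Node $v$ estimates $\sum_{i\in\mathcal S_v}\mathbf g_i$, and its target error is uniform on a centered ball of radius $r_v$. We verify by induction that Lemma 1 applies with $\Lambda_v=8w\,x_v^{-w}$. The index then has $b'K_vw+O(\log w)$ bits, which fits the budget for large $w$.

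*Leaves.* Set $r_v=\sqrt C\,x_v/(1-x)$. A candidate output is uniform on the centered ball of radius $\sqrt C+r_v$. Its error is uniform on a ball that contains the target ball, and the density ratio is
$$
\Big(\frac{\sqrt C+r_v}{r_v}\Big)^w=\Big(\frac{1-x+x_v}{x_v}\Big)^w\le x_v^{-w}.
$$
This step does not use $b\nu\ge1$.

*Internal nodes.* A candidate provides a codebook for each of the two children, and its output is the sum of their outputs. Let their radii be $r\ge r'$, and set $r_v=r\,x_v/\sqrt{1-x^2}$. Since $b\nu\ge1$, we may assume $x^2\le1/2$. Then $r_v\le r$ and $r_v^2/(4r^2)\le x^2$.

Let $\mathcal B(\mathbf y,r)$ denote the ball of radius $r$ about $\mathbf y$, and let $\mathbf U$ be uniform on the unit ball. Given that both children succeed, the density of their total error at a point $\mathbf y$ with $\|\mathbf y\|\le r_v$ is
$$
\frac{\Pr\{r'\mathbf U\in\mathcal B(\mathbf y,r)\}}{\omega_wr^w}\ge\frac{\Pr\{r\mathbf U\in\mathcal B(\mathbf y,r)\}}{\omega_wr^w}=\frac{\operatorname{Vol}\big(\mathcal B(\mathbf 0,r)\cap\mathcal B(\mathbf y,r)\big)}{(\omega_wr^w)^2}. \tag{18}
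$$
The inequality holds because $\mathcal B(\mathbf y,r)$ is convex and contains the origin.

The intersection in (18) contains a double cone centered at $\mathbf y/2$. Each half has height $r-\|\mathbf y\|/2\ge r/2$, and the base has radius
$$
\varrho=\sqrt{r^2-\|\mathbf y\|^2/4}\ge r\sqrt{1-x^2}.
$$
Using $\omega_w\le2\omega_{w-1}$, its volume is at least $\omega_{w-1}\varrho^{w-1}r/w\ge\omega_w\varrho^w/(2w)$. Thus (18) is at least
$$
\frac{(1-x^2)^{w/2}}{2w\,\omega_wr^w}=\frac{x_v^w}{2w}\cdot\frac1{\omega_wr_v^w}.
$$
Both children succeed with probability at least $1/4$, so Lemma 1 applies with the stated $\Lambda_v$.

*Error.* Every path from the root to a leaf contains at least $D-s$ non-stragglers. The recursion for the radii therefore gives
$$
r_o^2\le\frac{C\,4^{-b'(D-s)}}{(1-x)^2(1-x^2)^{H-1}}.
$$
If the root fails, output zero, which adds at most $e^{-w}m^2C$ to the mean squared error. Letting $w\to\infty$ and then $b'\uparrow b$ proves (9).
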